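\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\alg}{\textsc{FTPL-Bet}}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}

\title{Best-of-Both-Worlds Linear Contextual Bandits\\ with Dependent Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

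\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for linear contextual bandits with adversarial losses assume i.i.d.\ contexts. If the contexts need $\tau$ rounds to mix, the standard repair multiplies the regret by $\sqrt\tau$. We show that the cost of dependence is only additive. With $D$-dimensional features, one polynomial-time algorithm has regret $\tO(\sqrt{DT}+D^3\tau)$ in the adversarial regime and $\tO(D/\Dm+\sqrt{DC/\Dm}+D^3\tau)$ in the stochastic regime with gap $\Dm$ and corruption $C$. The horizon $T$ can be replaced by first- and second-order quantities. The algorithm needs no simulator and no knowledge of the context distribution, and its leading terms are optimal up to logarithmic factors even for i.i.d.\ contexts. We also show that, for identically distributed contexts, the additive term is a computational cost: an exponential-time algorithm avoids it, while every polynomial-time algorithm has regret $\Omega(\tau/D^3)$ if learning parity with noise is hard.
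\end{abstract}

\section{INTRODUCTION}

In a linear contextual bandit, the learner sees a context, selects one of $K$ actions, and observes a loss whose mean is linear in a known $D$-dimensional feature vector. If the loss vector is fixed, the contexts may be arbitrary \citep{abbasi}. If an adversary changes it in every round, arbitrary contexts lead to computational barriers \citep{kanade}. \citet{neu20} showed that $\sqrt T$ regret is nevertheless attainable in polynomial time when the contexts are i.i.d. In their $K$-armed model each action has its own $d$-dimensional loss vector, so that $D=dK$.

\citet{kuroki} gave best-of-both-worlds (BoBW) algorithms for this model. These have $\sqrt T$-type regret against an adversary and polylogarithmic regret on stochastic losses, without being told which case holds. Their purpose is to protect the learner from a wrong stochastic model. Yet the protection covers only the losses, and it rests on the independence of the contexts. Contexts such as traffic, weather, inventory and the mix of users tend to persist over many rounds.

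Independence is used in an essential way. The analyses replace the context $X_t$ by a fresh ``ghost sample,'' which requires $X_t$ to be independent of the policy of round $t$. If the contexts forget their past after $\tau$ rounds, one can restore this property by ignoring the most recent $\tau$ observations, for example by interleaving $\tau$ copies of the algorithm. Such a learner faces feedback delayed by $\tau$ rounds, and its adversarial regret is $\Omega(\sqrt{\tau T})$ \citep{weinberger}. There is a second obstacle when the context distribution is unknown, because $T$ rounds may contain only $T/\tau$ independent samples from it. We show that neither obstacle affects the leading term of the regret.

\begin{table}[t]
\centering\small
\caption{Regret of polynomial-time algorithms, up to logarithmic factors, with $D=dK$ in the $K$-armed model. Lower-order terms are omitted for earlier work. Here $\lambda_{\min}$ is the least eigenvalue of the context covariance. Section~\ref{sec:problem} defines the other symbols.}
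\label{tab}
\smallskip
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lllll}
\toprule
reference & contexts & access to $\cD$ & stochastic & adversarial\\
\midrule
\citet{kuroki} & i.i.d., log-concave & covariances & $D^2/\Dm$ & $D\sqrt{\min\{L^*,\bar\Lambda\}}$\\
\citet{kuroki} & i.i.d. & simulator & $\frac{D+K/\lambda_{\min}}{\Dm}$ & $\sqrt{(D+K/\lambda_{\min})T}$\\
\citet{liu} & i.i.d. & none & -- & $D^2\sqrt T$\\
\citet{erven} & i.i.d. & none & -- & $\sqrt{D^3T}$\\
\quad $\tau$ interleaved copies & geometric mixing & none & -- & $\sqrt{\tau D^3T}$\\
Corollary~\ref{cor} & mixing & none & $\frac{D}{\Dm}+D^3\tau$ & $\sqrt{D\min\{L^*,\bar\Lambda\}}+D^3\tau$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Our algorithm, \alg, attains adversarial, stochastic, corrupted, first-order and second-order bounds in which $\tau$ appears only in an additive term (Theorem~\ref{thm:main} and Corollary~\ref{cor}; see Table~\ref{tab}). The contexts may come from a Markov chain, a hidden Markov model, or a process that mixes only at a polynomial rate. In particular, the i.i.d.\ minimax rate $\tO(\sqrt{DT})$ holds for large $T$ whenever the mixing coefficient at lag $k$ is $\cO(k^{-p})$ for some $p>1$. A variant accesses the actions only through linear optimization and has regret $\tO(D\sqrt T+D^3\tau)$ for any number of actions. As a by-product, the case $\tau=1$ gives the covariance-free data-dependent bounds and the combinatorial extension that \citet{kuroki} asked for.

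We then show that the linear dependence on $\tau$ is optimal for efficient algorithms. When all contexts have the same law, \textsc{Exp4} has $\sqrt T$ regret however dependent they are (Proposition~\ref{prop}). Under a standard cryptographic assumption, no polynomial-time algorithm has regret $\mathrm{poly}(D)(\sqrt T+\tau^{1-\epsilon})$ on such instances, for any $\epsilon>0$ (Theorem~\ref{thm:hard}).

\paragraph{Techniques.}
The algorithm has a slow layer and a fast layer. The slow layer uses only old data, so the ghost-sample argument applies to it. It runs follow-the-perturbed-leader (FTPL), keeps its policy fixed during a block of rounds, and proposes two candidate actions per round. Its regret contains two terms that dependence can make large. One is the squared norm $\|G\|^2$ of the block's summed gradient estimates. The other comes from estimating the context distribution, and we bound it by the sum of squares $S$ that a linear regression explains in the block.

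The fast layer chooses between the two candidates with a biased coin, using all the feedback so far. Our main observation is that \emph{both error terms are amounts that this coin can win}. Betting on the running sum of the gradients earns a multiple of $\|G\|^2$, and betting on an online regression earns a multiple of $S$. These guarantees hold for every realization and need no independence. With the right stakes, the winnings exceed the errors of the slow layer.

The stakes are limited because the bias of a coin is bounded. The slow layer must therefore be stable even when a rare context occurs $\tau$ times in a row. We enforce this by enlarging the perturbation in every direction in which the FTPL potential has little curvature.

\spara{Related work.}
For i.i.d.\ contexts, \citet{olk} proved first- and second-order bounds, and \citet{kato} obtained further BoBW results. \citet{liu} and \citet{erven} removed the simulator by reusing past contexts, as we also do. The closest work on dependence concerns a fixed loss vector. \citet{buyuk} reduce Markovian contexts to a single action set by delaying feedback. They pay an additive term in expectation when the stationary law is known, and their high-probability bound is $\tO(D\sqrt{\tau T})$ when it is not. \citet{abeles} treat mixing noise, also by delaying feedback. In realizable regression, \citet{ziemann} showed that mixing affects only a burn-in term. We know of no earlier efficient algorithm for general adversarial linear losses whose leading term is free of $\tau$.

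Several of our tools are known. Alternating blocks go back at least to \citet{yu}, and the potential view of Gaussian FTPL is from \citet{abernethy}. For FTPL with $\sqrt T$ regret in linear bandits, see \citet{wei26}. We offset bias by increasing the learning rate, an idea used by \citet{corral} and \citet{lee}, and in a form close to ours by \citet{erven}. Our sampler is a relative of geometric resampling \citep{bartok}. The fast layer draws on action centering \citep{greenewald}, coin betting \citep{orabona} and optimistic prediction \citep{rakhlin}. The stochastic bound uses self-bounding \citep{weiluo,zimmert}.

\section{PROBLEM STATEMENT}\label{sec:problem}

The learner knows the horizon $T$, a standard Borel context space $\mathcal X$, and features $\phi:\mathcal X\times[K]\to\R^D$ with $\|\phi(x,a)\|\le1$. The environment draws a sequence $(X_t,\ell_t)_{t\le T}$ in $\mathcal X\times[-1,1]^K$, independently of the learner's random numbers. In round $t$:
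\begin{itemize}\itemsep0pt
\item the learner sees $X_t$ and selects $A_t\in[K]$;
\item it suffers $\ell_t(A_t)$ and observes only this loss.
\end{itemize}
The regret is $R_T=\sup_\pi R_T(\pi)$, over all measurable $\pi:\mathcal X\to[K]$, where
\[
R_T(\pi)=\E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\pi(X_t))\big).
\]

\spara{Assumptions.}
Let $\Theta$ be the convex set of vectors $\theta$ with $\|\theta\|\le\sqrt D$ and $|\la\phi(x,a),\theta\ra|\le1$ for all $x,a$. Let $\cH_t=\sigma(X_s,\ell_s:s\le t)$. We assume that there are an unknown distribution $\cD$, unknown fixed vectors $\theta_1,\dots,\theta_T\in\Theta$, and a known integer $\tau\ge1$ such that, almost surely for all $t\ge\tau$ and $a\in[K]$,
\begin{align}
\big\|\Pb(X_t\in\cdot\mid\cH_{t-\tau})-\cD\big\|_{\mathrm{TV}}&\le\tau/T,\label{eq:mix}\\
\E[\ell_t(a)\mid\cH_{t-\tau},X_t]&=\la\phi(X_t,a),\theta_t\ra.\label{eq:lin}
\end{align}
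If these conditions hold for $\tau$, they hold for every larger value.

The model of \citet{kuroki} is the case $\tau=1$ and $\phi(x,a)=e_a\otimes x$, with $\theta_t$ the concatenation of the $K$ loss vectors. Condition~\eqref{eq:lin} holds for linear losses with independent noise, and it also allows dependent noise. With independent noise, \eqref{eq:mix} concerns the contexts alone. It holds with $\tau=\cO(t_{\mathrm{mix}}\ln T)$ if they are a function of a uniformly ergodic Markov chain, from any initial state. It holds with $\tau=\cO(T^{1/(1+p)})$ if the distance at lag $k$ is $\cO(k^{-p})$.

\spara{Adversarial regime.}
Nothing further is assumed. Let $L^*=\inf_\pi\E\sum_t\ell_t(\pi(X_t))$. Bounds in terms of $L^*$ are for nonnegative losses. The learner may use any predictions $m_t(a)\in[-1,1]$ computed from $X_t$ and its past observations. We set
\[
\Lambda^*=\E\sum_t\big(\ell_t(A_t)-m_t(A_t)\big)^2,\qquad
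\bar\Lambda=\min_{\|\theta\|\le\sqrt D}\E\sum_t\big(\ell_t(A_t)-\la\phi(X_t,A_t),\theta\ra\big)^2\le T.
\]

\spara{Stochastic and corrupted stochastic regimes.}
Here \eqref{eq:lin} holds for every $t$ with $\cH_{t-1}$ in place of $\cH_{t-\tau}$. There is a vector $\theta$ with $\sum_t\sup_{x,a}|\la\phi(x,a),\theta_t-\theta\ra|\le C$. Under $\theta$, each context $x$ has an action $\pi^\circ(x)$ that is better than all others by at least $\Dm>0$. The stochastic regime is the case $C=0$. The learner knows neither $C$ nor $\Dm$.

\spara{Additional notation.}
Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $X_0\sim\cD$ for a ghost sample and $\xi,\xi^+,\xi^-$ for independent $N(0,I_D)$ vectors. The algorithm has two versions, indexed by $\nu\in\{1,D\}$. For a sufficiently large absolute constant $C_0$, put $\lambda=C_0\ln(KT)$ in the version $\nu=1$ and $\lambda=C_0\ln T$ in the version $\nu=D$. Define
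\begin{equation}\label{eq:par}
r=\lambda^{-2}\nu^{-1/2},\qquad W_0=\lambda^8D^2\tau .
\end{equation}
We assume $T\ge\max\{2,W_0\}$, since otherwise the bounds of Section~\ref{sec:main} are trivial. The letter $c$ denotes absolute constants that do not depend on $C_0$, and $\tO$ hides powers of $\lambda$.

\section{FOLLOW-THE-PERTURBED-LEADER}

For $v\in\R^D$, let $\pi_v(x)$ maximize $\la\phi(x,a),v\ra$ over $a$, with ties broken by a fixed rule. Write
\[
\phi_v(x)=\phi(x,\pi_v(x)),\quad h_x(v)=\la\phi_v(x),v\ra,\quad h(v)=\E h_{X_0}(v),\quad \mu(v)=\E\phi_v(X_0).
\]
The function $h$ is convex, $1$-Lipschitz and positively homogeneous, with gradient $\mu$ almost everywhere. A \emph{state} is a vector $w$ together with an invertible matrix $M$. In this state FTPL plays $\pi_{w+M\xi}$. Its potential and its rescaled curvature are
\[
F(w,M)=\E h(w+M\xi),\qquad J=M^\top\nabla^2F(w,M)\,M\succeq0,
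\]
where derivatives are in $w$. Differentiating the Gaussian density gives, for every $\theta$,
\begin{equation}\label{eq:stein}
\nabla F=\E\mu(w+M\xi),\qquad JM^{-1}\theta=\E\big[\xi\,\la\mu(w+M\xi),\theta\ra\big].
\end{equation}
We write $\delta F(y)=F(w+y,M)+F(w-y,M)-2F(w,M)$ for the second difference.

Fix a comparator $\pi$, let $\mu_\pi=\E\phi(X_0,\pi(X_0))$, and define
\[
\Psi(w,M)=F(w,M)-\la w,\mu_\pi\ra .
\]
Since $h(v)\ge\la v,\mu_\pi\ra$, we have $\Psi\ge0$. The function $\Psi$ is positively homogeneous in $(w,M)$, and $\la\nabla\Psi,\theta_t\ra$ is the regret of FTPL on a ghost sample in round $t$.

\spara{Sampling an action.}
By \eqref{eq:stein}, $\xi$ can be used to estimate loss vectors, but its squared norm is about $D$. Averaging reduces this. The routine $\textsc{Sample}(x)$ draws $\xi$ and sets $A=\pi_{w+M\xi}(x)$. It continues to draw Gaussian vectors until $D/\nu$ of them, counting the first, have produced the action $A$. Let $s$ be their average, replaced by $0$ if $\|s\|^2>\nu\lambda$. The routine returns $(A,s)$. It makes at most $DK$ draws in expectation if $\nu=1$, and a single draw if $\nu=D$.

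\begin{lemma}\label{lem:sample}
Let $(A^+,s^+)$ and $(A^-,s^-)$ be independent outputs of $\textsc{Sample}(x)$. For every $f:[K]\to[-1,1]$,
\[
\Big\|\E\Big[(s^+-s^-)\frac{f(A^+)-f(A^-)}2\Big]-\E\big[\xi f(\pi_{w+M\xi}(x))\big]\Big\|\le T^{-2}.
\]
\end{lemma}

\section{DATA-DEPENDENT BOUNDS UNDER MIXING}\label{sec:main}

\spara{Proposed method.}
\emph{Window} $k$ consists of the rounds $(k-1)\tau+1,\dots,k\tau$ that do not exceed $T$. The first two windows are played arbitrarily. After that, one copy of Algorithm~\ref{alg} plays the odd windows and another plays the even windows. Whatever a copy prepares for a window therefore depends only on data more than $\tau$ rounds old.

Each copy groups its windows into \emph{blocks}, and its blocks into \emph{runs}. The state $(w,M)$ is fixed during a block. A scale $W\ge W_0$ is fixed during a run. A run that starts at window $k$ sets
\begin{equation}\label{eq:run}
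n=k-2,\qquad U=n\tau,\qquad \rho=\lambda^3\sqrt D\,U,
\end{equation}
and uses the \emph{pool} $X_\tau,X_{2\tau},\dots,X_{n\tau}$. Let $\widehat F$ and $\widehat J$ be defined like $F$ and $J$, with the empirical distribution of the pool in place of $\cD$. Using \eqref{eq:stein}, the algorithm computes a symmetric Monte Carlo estimate $\widetilde J$ and a matrix $H$ such that
\begin{equation}\label{eq:H}
\|\widetilde J-\widehat J\|\le1/\rho,\qquad H=\widetilde J+(W/\rho^2)M^\top M .
\end{equation}

\spara{Loss estimation.}
In round $t$, two independent calls to $\textsc{Sample}(X_t)$ return $(A_t^\pm,s_t^\pm)$. Put
\[
\zeta_t=s_t^+-s_t^-,\qquad \psi_t=\frac{\phi(X_t,A_t^+)-\phi(X_t,A_t^-)}2,\qquad p_t=\frac{m_t(A_t^+)-m_t(A_t^-)}2 .
\]
Given a bet $b_t\in[-\frac12,\frac12]$, the learner draws a sign $\sigma_t$ with mean $b_t$ and plays $A_t=A_t^{\sigma_t}$. It then computes
\begin{equation}\label{eq:z}
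e_t=\ind{A_t^+\ne A_t^-}\,\frac{\sigma_t\big(\ell_t(A_t)-m_t(A_t)\big)}{1+\sigma_tb_t},\qquad z_t=p_t+e_t .
\end{equation}
Averaging over the sign alone gives
\begin{equation}\label{eq:coin}
\E_{\sigma_t}z_t=\frac{\ell_t(A_t^+)-\ell_t(A_t^-)}2,\qquad
\E_{\sigma_t}\ell_t(A_t)=\frac{\ell_t(A_t^+)+\ell_t(A_t^-)}2+\E_{\sigma_t}[b_tz_t].
\end{equation}
If $I$ is the set of rounds played so far in the current block, the block statistics are
\[
G=\sum_{t\in I}\zeta_tz_t,\qquad
S=\max_{\theta\in\R^D}\Big\{\sum_{t\in I}\big(2z_t\la\psi_t,\theta\ra-\la\psi_t,\theta\ra^2\big)-\frac{\|\theta\|^2}D\Big\}\ge0 .
\]

\spara{Bets.}
Let $\widehat z_t\in[-5,5]$ be the online regression forecast of $z_t$ from $\psi_t$ (Lemma~\ref{lem:vaw}), restarted in each block. With $G$ evaluated just before round $t$, the bet is
\begin{equation}\label{eq:bet}
b_t=-\frac\lambda W\la\zeta_t,\,G+\zeta_tp_t\ra-\frac{\widehat z_t}{20}.
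\end{equation}

\spara{Learning rate.}
At the end of a block, the state is updated by
\begin{equation}\label{eq:update}
\beta=\frac{|I|}{\lambda U}+\frac{\lambda^6D\tau(S+1)}{W^2},\qquad
w\leftarrow(1-\beta)w-MH^{-1}G,\qquad M\leftarrow(1-\beta)M .
\end{equation}
Multiplying both $w$ and $M$ by $1-\beta$ leaves the policy unchanged and acts as an increase of the learning rate. It lowers the potential by $\beta\Psi$, which will offset the bias caused by the pool.

\begin{algorithm}[t]
\caption{\alg\ (one of the two copies)}\label{alg}
\DontPrintSemicolon
$W\leftarrow W_0$\;
\While{this copy has windows left}{
Start a run: form the pool, set \eqref{eq:run}, and let $w\leftarrow0$, $M\leftarrow I_D$, $q\leftarrow0$\;
(The run is \emph{over} once it has played $n$ windows, or $q\ge DW^2/\nu$, or no window is left.)\;
\Repeat{the run is over}{
Compute $H$ as in \eqref{eq:H}\;
\While{$H$ has a unit eigenvector $u$ with eigenvalue less than $W$}{
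\emph{Inflate:} $M\leftarrow M(I_D+r^2uu^\top)$, and recompute $H$\;}
Start a block: reset $I$, $G$, $S$ and the regression forecaster\;
\Repeat{$\|G\|\ge rW$, or $S\ge W$, or the run is over}{
Play this copy's next window using \eqref{eq:z} and \eqref{eq:bet}, adding each $e_t^2$ to $q$\;}
Update $(w,M)$ by \eqref{eq:update}\;
}
\lIf{$q\ge DW^2/\nu$}{$W\leftarrow2W$}
}
\end{algorithm}

\spara{Theoretical results.}
All our guarantees for \alg\ follow from one bound. It counts prediction errors only in the rounds where the two candidates differ.

\begin{theorem}\label{thm:main}
Under \eqref{eq:mix} and \eqref{eq:lin}, \alg\ satisfies
\[
R_T=\cO\Big(\lambda^3\sqrt{\nu DQ}+\lambda^{11}D^3\tau\Big),\qquad
Q=\E\sum_{t>2\tau}\ind{A_t^+\ne A_t^-}\big(\ell_t(A_t)-m_t(A_t)\big)^2 .
\]
For $\nu=1$, it uses $\mathrm{poly}(D,K,T)$ arithmetic operations in expectation. For $\nu=D$, it uses $\mathrm{poly}(D,T)$ operations and evaluations of $\phi_v(x)$, whatever the value of $K$.
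\end{theorem}

\begin{corollary}\label{cor}
Let $\nu=1$. For any predictions, $R_T=\tO(\sqrt{D\Lambda^*}+D^3\tau)$ in the adversarial regime, and
\[
R_T=\tO\bigg(\frac D{\Dm}+\sqrt{\frac{DC}{\Dm}}+D^3\tau\bigg)
\]
in the corrupted stochastic regime. If $m_t$ is the forecaster of Lemma~\ref{lem:vaw}, trained on the played features and observed losses, then also
\[
R_T=\tO\big(\sqrt{D\bar\Lambda}+D^3\tau\big)\qquad\text{and, for nonnegative losses,}\qquad R_T=\tO\big(\sqrt{DL^*}+D^3\tau\big).
\]
For $\nu=D$ the same bounds hold with $D^2$ in place of $D$ in the terms without $\tau$.
\end{corollary}

\begin{remark}
In the $K$-armed model, contexts drawn uniformly from a basis of $\R^d$ give $d$ separate $K$-armed bandits. The classical lower bounds then show that $\sqrt{dKT}$ and $dK/\Dm$ cannot be improved by more than logarithmic factors, for large $T$ and small $\Dm$.
\end{remark}

\begin{remark}
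The worst-case rate does not require knowing $\tau$. If the algorithm is run with $\nu=1$ and window length $\lceil\sqrt T/D^{5/2}\rceil$, its regret is $\tO(\sqrt{DT}+D^3)$ in every environment whose $\tau$ is at most this length.
\end{remark}

\spara{Regret analysis.}
We state five lemmas, proved in Appendix~\ref{app:alg}, and derive the results from them. We assume that every Monte Carlo estimate satisfies \eqref{eq:H}. Appendix~\ref{app:mc} removes this assumption and bounds the running time. Index the blocks of a run by $j$, and let $\E_j$ condition on the information with which block $j$ starts (see Appendix~\ref{app:useful}).

The first lemma shows that the algorithm is well defined.

\begin{lemma}\label{lem:basic}
At all times $|b_t|\le\frac12$, $|e_t|\le4$, $|z_t|\le5$, $\|G\|\le2rW$ and $\beta\le\frac12$. There is an absolute constant $c_1\ge1$ such that $\|w\|,\|M\|_F\le\Gamma:=T^{c_1}$. While a block is played, $\|M^{-1}\|\le1$. A run makes at most $2r^{-2}D(\lambda+2\sum_j\beta_j)$ inflations.
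\end{lemma}

For a given state, let $V(\theta)=\frac14\E\la\phi_{w+M\xi^+}(X_0)-\phi_{w+M\xi^-}(X_0),\theta\ra^2$. Call a pool \emph{good} if every state with $\|w\|,\|M\|_F\le\Gamma$ satisfies
\begin{align}
\delta F(y)&\le2\,\delta\widehat F(y)+D\lambda\|y\|/n+1&&\text{for all }\|y\|\le\Gamma,\label{eq:poolA}\\
\|(\widehat J-J)M^{-1}\theta\|&\le\sqrt{D\lambda V(\theta)/n}+D\lambda/n&&\text{for all }\theta\in\Theta,\text{ if }\|M^{-1}\|\le1.\label{eq:poolB}
\end{align}

\begin{lemma}\label{lem:pool}
With probability $1-\cO(1/T)$, the pools of all sizes $n\le T/\tau$ are good.
\end{lemma}

The next two lemmas control the slow layer. In both, $\Psi$ and $\nabla\Psi$ are evaluated at the state played in the block.

\begin{lemma}\label{lem:move}
Suppose that the pool is good. An inflation increases the potential $\Psi$ by at most $cr^2W$. The update \eqref{eq:update} gives a state $(w',M')$ with
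\[
\Psi(w',M')\le(1-\beta)\Psi-\la\nabla\Psi,MH^{-1}G\ra+cr^2W .
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
If the pool is good, then $\E_j\sum_{t\in I_j}\la\nabla\Psi,\theta_t\ra\le\E_j\big[\la\nabla\Psi,MH^{-1}G_j\ra+\beta_j\Psi\big]+1$.
\end{lemma}

The last lemma gives the winnings of the fast layer.

\begin{lemma}\label{lem:bets}
For every realization of a block,
\[
\sum_{t\in I_j}b_tz_t\le-\frac\lambda{2W}\|G_j\|^2-\frac{S_j-D\lambda}{40}+\frac{2\nu\lambda^2}W\sum_{t\in I_j}e_t^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi$ and condition on the start of a run with a good pool. Let $\Psi_j$ be the potential while block $j$ is played, and $\Psi_j'$ its value after the update. By \eqref{eq:coin} and Lemma~\ref{lem:ghost}, the regret of the run is at most
\begin{equation}\label{eq:decomp}
\E\sum_j\sum_{t\in I_j}\la\nabla\Psi_j,\theta_t\ra+\E\sum_j\sum_{t\in I_j}b_tz_t,
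\end{equation}
plus $4\tau/T$ for each of its rounds.

By Lemmas~\ref{lem:move} and~\ref{lem:bias}, the first term of \eqref{eq:decomp} is at most $\E\sum_j(\Psi_j-\Psi_j'+cr^2W)$. This sum telescopes, apart from the inflations. The potential starts at $\Psi(0,I_D)\le\sqrt D$ and stays nonnegative. By Lemmas~\ref{lem:basic} and~\ref{lem:move}, the inflations add at most
\[
cDW\Big(\lambda+\sum_j\beta_j\Big)\le c\lambda DW+c\lambda^{-2}\sum_j(S_j+1),
\]
where we used $\sum_j|I_j|\le U$ and $W\ge\lambda^8D^2\tau$.

Bound the second term by Lemma~\ref{lem:bets}. The run has $\sum_te_t^2\le DW^2/\nu+16\tau$, and $r^2W\ge D\lambda$. For large $C_0$, \eqref{eq:decomp} is therefore at most
\[
c\lambda^2DW+\E\sum_j\Big(cr^2W-\frac\lambda{2W}\|G_j\|^2-\frac{S_j}{80}\Big).
\]
Every block except the last ends with $\|G_j\|\ge rW$ or $S_j\ge W$. In either case its summand is negative for large $C_0$. The last summand is at most $W$. Hence \eqref{eq:decomp} is at most $c\lambda^2DW$.

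It remains to sum over runs. Each run of a copy, except the last, triples $n$ or doubles $W$. The scale is doubled only when $q\ge DW^2/\nu$, so it never exceeds $W_0+2(\nu\sum_te_t^2/D)^{1/2}$, with the sum over all rounds. Thus there are $\cO(\ln T)$ runs. Since $\E\sum_te_t^2\le4Q$, Jensen's inequality bounds their total by $c\lambda^3(DW_0+\sqrt{\nu DQ})$. The first two windows and the errors $4\tau/T$ add at most $8\tau$. Runs whose pool is not good add $\cO(1)$, by Lemma~\ref{lem:pool}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Clearly $Q\le\Lambda^*$. With the regression forecaster, Lemma~\ref{lem:vaw} gives $\Lambda^*\le\bar\Lambda+1+D\ln(1+T)$. For nonnegative losses, the choice $\theta=0$ gives $\bar\Lambda\le L^*+R_T$, and we solve the resulting quadratic inequality for $R_T$.

In the corrupted regime, $R_T\ge R_T(\pi^\circ)\ge\Dm\sum_t\Pb(A_t\ne\pi^\circ(X_t))-2C$. When the candidates differ, at least one is not $\pi^\circ(X_t)$, and it is played with probability at least $1/4$. So $Q\le16(R_T+2C)/\Dm$. Substitute this in Theorem~\ref{thm:main} and solve for $R_T$.
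\end{proof}

\section{IDENTICALLY DISTRIBUTED CASE}

Condition \eqref{eq:mix} does not restrict the first $\tau-1$ contexts. If these are distinct and the loss vectors have random signs, every learner has regret $\Omega(\tau)$. This is only a burn-in effect. To isolate the cost of dependence, suppose now that every context has law exactly $\cD$. Then $\sqrt T$ regret is possible without any mixing.

\begin{proposition}\label{prop}
Suppose that $X_t\sim\cD$ and $\E[\ell_t(a)\mid X_t]=\la\phi(X_t,a),\theta_t\ra$ for all $t$ and $a$. An algorithm with running time $K(DT)^{\cO(D)}$ has $R_T=\cO(\sqrt{KDT\ln(DT)})$.
\end{proposition}

\begin{proof}
A policy $\pi$ has expected total loss $T\la\mu_\pi,\bar\theta\ra$, where $\bar\theta=\frac1T\sum_t\theta_t$. If $\|v+\bar\theta\|\le1/T$, then $\pi_v$ minimizes this up to an additive $2$. Run \textsc{Exp4} on the policies $\pi_v$, with $v$ in a $1/T$-net of the ball of radius $\sqrt D$. Its regret against $N$ policies is $\cO(\sqrt{KT\ln N})$ on every sequence of contexts and losses \citep{auer}.
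\end{proof}

Efficient algorithms cannot do the same. For $P\subseteq[k]$ and $x\in\{\pm1\}^k$, let $\chi_P(x)=\prod_{i\in P}x_i$. The \emph{learning parity with noise} (LPN) assumption \citep{blum} concerns independent examples $(x,y)$, where $x$ is uniform and $y=\chi_P(x)$ is flipped with probability $1/4$. It states that, for a uniformly random secret $P$, no polynomial-time algorithm distinguishes such examples from examples with independent uniform labels, except with advantage $k^{-\omega(1)}$.

\begin{theorem}\label{thm:hard}
Assume LPN, and let $T\ge\tau\ge d^7$ be polynomials in $d$. For every polynomial-time learner and all large $d$, there is an instance of the $K$-armed model with $K=2$ on which
\[
R_T\ge\frac{\tau}{24d^3}.
\]
The instance has independent noise and satisfies \eqref{eq:mix} and \eqref{eq:lin}. Every $X_t$ is uniform on $\{\pm1/d\}^d$.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, mixes two context processes. Under the first, the learner sees only a noisy parity and earns almost nothing. Under the second, even a learner that knows $P$ cannot make up the deficit. Taking $T=\tau$ to be a large power of $d$ rules out every bound of the form $\mathrm{poly}(D)(\sqrt T+\tau^{1-\epsilon})$.

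\section{CONCLUSIONS}

Up to logarithms and polynomial factors in $D$, the regret attainable in polynomial time with adversarial losses and dependent contexts is $\sqrt T+\tau$. The algorithm that attains it has near-optimal leading terms and adapts to stochastic, corrupted and small losses.

We have not optimized the logarithmic factors or the coefficient $D^3$ of $\tau$. The gap-dependent and data-dependent bounds need an upper bound on $\tau$, and all bounds are in expectation. The contexts in Theorem~\ref{thm:hard} are identically distributed but not stationary. It remains open whether stationarity alone permits an efficient algorithm whose regret does not depend on $\tau$.

\appendix

\section{USEFUL LEMMAS}\label{app:useful}

We first recall the guarantee of the Vovk--Azoury--Warmuth forecaster. Clipping can only reduce its loss.

\begin{lemma}[{\citealp[Theorem~11.8]{cbl}}]\label{lem:vaw}
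Let $(\psi_t,z_t)$ be any sequence of length at most $T$ with $\|\psi_t\|\le1$ and $|z_t|\le Y$. Let $\widehat z_t$ be $\psi_t^\top(I_D/D+\sum_{i\le t}\psi_i\psi_i^\top)^{-1}\sum_{i<t}z_i\psi_i$, clipped to $[-Y,Y]$. Then
\[
\sum_t(\widehat z_t-z_t)^2\le\min_\theta\Big\{\sum_t(\la\psi_t,\theta\ra-z_t)^2+\frac{\|\theta\|^2}D\Big\}+Y^2D\ln(1+T).
\]
\end{lemma}

Let $\cG_k$ be generated by $\cH_{(k-2)\tau}$, the learner's random numbers up to the end of window $k-2$, and the Monte Carlo draws used to prepare window $k$. If block $j$ starts at window $k$, then $\E_j$ means $\E[\,\cdot\mid\cG_k]$. The pool, $W$, $w$, $M$ and $H$ are fixed under $\E_j$.

\begin{lemma}[Ghost samples]\label{lem:ghost}
The following substitutions are valid inside $\E_j\sum_{t\in I_j}$.
\begin{enumerate}\itemsep0pt
\item[(i)] If $\ell_t(a)$ is multiplied by a bounded function of $X_t$ and the outputs of \textsc{Sample} in round $t$, it may be replaced by $\la\phi(X_t,a),\theta_t\ra$. Under the same condition, $z_t$ may be replaced by $\la\psi_t,\theta_t\ra$.
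\item[(ii)] If $\|g_t(x)\|\le g_{\max}$ for all $t$ and $x$, replacing $g_t(X_t)$ by $\E g_t(X_0)$ changes the value by at most $2g_{\max}(\tau/T)\E_j|I_j|$ in norm.
\end{enumerate}
The functions may depend on anything that is fixed under $\E_j$.
\end{lemma}

\begin{proof}
Let $t$ lie in window $k$. Blocks end only between windows, so the event $\{t\in I_j\}$ and the initial data of the block are $\cG_k$-measurable. We have $(k-2)\tau\le t-\tau$, and the learner's random numbers are independent of the environment. By the tower rule, \eqref{eq:mix} and \eqref{eq:lin} therefore hold with $\cG_k$ in place of $\cH_{t-\tau}$. The first gives (ii). The second gives (i), using \eqref{eq:coin} and the fact that \textsc{Sample} uses fresh random numbers.
\end{proof}

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $\|w\|,\|M\|_F\le\Gamma$. Then $\|M^\top\nabla\Psi\|\le\lambda\Psi+1$. If the pool is good and $\|u\|\le1/\lambda$, then
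\begin{equation}\label{eq:second}
\delta F(Mu)\le6\,u^\top\widehat Ju+D\lambda\|Mu\|/n+3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f(\xi)=h(w+M\xi)-\la w+M\xi,\mu_\pi\ra$. Then $f\ge0$, $\E f=\Psi$, $\E f^2\le8\Gamma^2$ and $M^\top\nabla\Psi=\E[\xi f(\xi)]$. For a unit vector $u_0$ and $g=\la u_0,\xi\ra$,
\[
\E[gf]\le\lambda\Psi+\big(8\Gamma^2\,\E\big[g^2\ind{g>\lambda}\big]\big)^{1/2}\le\lambda\Psi+1 .
\]

For the second claim, write $u=\|u\|u_0$ and $\kappa(y)=\widehat F(w+yMu_0,M)$ for $y\in\R$. Integrate first over the part of $\xi$ orthogonal to $u_0$. This shows that $\kappa$ is the convolution of a convex $\Gamma$-Lipschitz function with the standard normal density $\gamma$. Hence $\kappa''(y)=\int\gamma(x-y)\,\varpi(dx)$ for a nonnegative measure $\varpi$ of mass at most $2\Gamma$.

Let $|y|\le1/\lambda$. For $|x|\le\lambda$ we have $\gamma(x-y)\le3\gamma(x)$. For $|x|>\lambda$ we have $\gamma(x-y)\le\exp(-(\lambda-1)^2/2)$. So $\kappa''(y)\le3\kappa''(0)+1$, where $\kappa''(0)=u_0^\top\widehat Ju_0$. Taylor's theorem gives $\delta\widehat F(Mu)\le3u^\top\widehat Ju+1$. Now apply \eqref{eq:poolA}.
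\end{proof}

\section{APPENDIX FOR FTPL-BET}\label{app:alg}

We often use these consequences of \eqref{eq:par}, \eqref{eq:run} and $W_0\le\min\{W,T\}$:
\begin{equation}\label{eq:ineq}
rW\ge\lambda^6D^{3/2}\tau\ge D\lambda\rho/n,\qquad r^2W\ge\lambda^4D,\qquad r^{-2}\le T,\qquad\rho\le T^2,\qquad\tau/T\le1/n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sample}}

Ignore the truncation at first. Given $A=a$, the $D/\nu$ retained vectors are independent copies of $\xi$ conditioned on $\pi_{w+M\xi}(x)=a$. Hence $\E[sf(A)]=\E[\xi f(\pi_{w+M\xi}(x))]$, $\E s=0$ and $\E\|s\|^2\le D$. By the independence of the two calls, the two expectations in the lemma are equal. Truncation changes the first by at most $2\sqrt{D\,\Pb(\|s\|^2>\nu\lambda)}$.

For an average of $D/\nu$ unconditioned Gaussian vectors, this probability is $\Pb(\chi_D^2>D\lambda)\le\exp(-D\lambda/4)$. This settles the case $\nu=D$. For $\nu=1$, let $p=\Pb(A=a)>0$. Conditioning multiplies the joint density of the $D$ vectors by at most $p^{-D}$, so
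\[
\Pb(A=a,\ \|s\|^2>\lambda)\le\min\{p,\ p^{1-D}\exp(-D\lambda/4)\}\le\exp(-\lambda/4).
\]
Sum over the $K$ actions and take $C_0$ large. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

Each window starts with $\|G\|<rW$ and $S<W$. Argue by induction over its rounds. If $|b_t|\le\frac12$, then $|e_t|\le4$ and $|z_t|\le5$. Since $\|\zeta_t\|\le2\sqrt{\nu\lambda}$, both $\|G\|$ and $\|G+\zeta_tp_t\|$ stay below $rW+10\tau\sqrt{\nu\lambda}\le2rW$. The first term of \eqref{eq:bet} is then at most $4/\sqrt\lambda\le\frac14$ in absolute value, and the second is at most $\frac14$. This closes the induction. A round increases $S$ by at most $z_t^2$, so $S+1\le W+25\tau+1\le2W$. Thus $\beta\le\lambda^{-1}+2\lambda^{-2}\le\frac12$.

At an inflation, \eqref{eq:H} gives
\begin{equation}\label{eq:inflate}
u^\top\widehat Ju+(W/\rho^2)\|Mu\|^2\le2W .
\end{equation}
The inflation adds $(2r^2+r^4)(Mu)(Mu)^\top$ to $MM^\top$, which increases $\|M\|_F^2$ by at most $\rho^2$. It multiplies $\det M$ by $1+r^2$, whereas an update multiplies $\det M$ by $(1-\beta)^D$. After $N$ inflations in a run,
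\[
\frac{Nr^2}2-2D\sum_j\beta_j\le\ln\det M\le\frac D2\ln(1+N\rho^2).
\]
Since $\sum_j\beta_j\le T$, this and \eqref{eq:ineq} give $N=\cO(T^3)$. So $\|M\|_F$ is bounded by an absolute power of $T$. The same holds for $\|w\|$, which grows by at most $2r\|M\|$ per block. The right side of the display is then at most $D\lambda$, which gives the stated count.

Finally, \eqref{eq:stein} for the pool implies $u^\top\widehat Ju\le\|Mu\|$ for unit $u$. If $\|Mu\|<1$, then $u^\top Hu\le2+W/\rho^2<W$. This is impossible once the inflation loop has stopped, so $\|M^{-1}\|\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:pool}}

Put $L=c_2D\ln T$, with an absolute constant $c_2$ that is large in terms of $c_1$.

\emph{Coupling.} Given the earlier pool points, the law of $X_{i\tau}$ is within $\tau/T$ of $\cD$. Successive maximal couplings give i.i.d.\ variables $Y_i\sim\cD$ such that $Y_i\ne X_{i\tau}$ has conditional probability at most $\tau/T$. The number $N$ of mismatches among $i\le T/\tau$ satisfies $\E\exp(N)\le(1+2\tau/T)^{T/\tau}\le\exp(2)$. So $N\le L$ with probability $1-\cO(1/T)$. We now fix $n$ and show that, when $N\le L$, each inequality holds outside an event of probability $T^{-2}$.

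\emph{Proof of \eqref{eq:poolA}.} The function $\delta_x(v,y)=h_x(v+y)+h_x(v-y)-2h_x(v)$ takes values in $[0,2\|y\|]$. It is positively homogeneous and $6$-Lipschitz in $(v,y)$. Write $\delta$ for its mean under $\cD$ and $\widehat\delta$ for its pool average.

For $n$ i.i.d.\ variables in $[0,b]$, the multiplicative Chernoff bound shows that the mean is at most twice the average plus $2bL/n$, with probability at least $1-\exp(-L)$. Apply this to the $Y_i$, at every point of a $\Gamma^{-3}$-net of the unit ball of $\R^{2D}$. Allowing for the mismatches, we get $\delta\le2\widehat\delta+8L\|y\|/n$ on the net. By Lipschitz continuity and homogeneity, for all $(v,y)$,
\[
\delta(v,y)\le2\widehat\delta(v,y)+8L\|y\|/n+c\,\Gamma^{-2}\|(v,y)\| .
\]
Average over $v=w+M\xi$, and use $\E\|(v,y)\|\le3\Gamma$ and $8L\le D\lambda$.

\emph{Proof of \eqref{eq:poolB}.} For $\mathbf v=(v^+,v^-)$ and $\theta\in\Theta$, let $f(x)=\frac12\la\phi_{v^+}(x)-\phi_{v^-}(x),\theta\ra\in[-1,1]$. Let $\epsilon(\mathbf v,\theta)$ be its pool average minus $\E f(X_0)$. With $v^\pm=w+M\xi^\pm$, \eqref{eq:stein} and Cauchy--Schwarz give
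\begin{equation}\label{eq:cs}
\|(\widehat J-J)M^{-1}\theta\|=\big\|\E[(\xi^+-\xi^-)\,\epsilon(\mathbf v,\theta)]\big\|\le\sqrt{2\,\E\,\epsilon(\mathbf v,\theta)^2}.
\end{equation}

Fix $\mathbf v$. Apply Bernstein's inequality on a $1/T$-net of $\Theta$, and note that $f$ is $1$-Lipschitz in $\theta$. With probability at least $1-2(3\sqrt DT)^D\exp(-L)$,
\[
\Big(\frac1n\sum_{i\le n}f(Y_i)-\E f(X_0)\Big)^2\le c\Big(\frac{L\,\E f(X_0)^2}n+\frac{L^2}{n^2}\Big)\quad\text{for all }\theta\in\Theta .
\]
Call $\mathbf v$ \emph{bad} if this fails. If $\mathbf v$ is not bad, then $\epsilon(\mathbf v,\theta)^2$ obeys the same bound with a larger $c$, because the mismatches move the average by at most $2L/n$.

Let $P_0=N(0,2\Gamma^2I_{2D})$. By Fubini's theorem and Markov's inequality, with probability at least $1-T^{-2}$ the bad set has $P_0$-measure at most $2T^2(3\sqrt DT)^D\exp(-L)$. For every state covered by \eqref{eq:poolB}, the density of $w+M\xi$ at $v$ is at most $(2\pi)^{-D/2}\exp(-\|v-w\|^2/(2\Gamma^2))$. Since $\|v\|^2\le2\|v-w\|^2+2\Gamma^2$, the law of $\mathbf v$ has density at most $3(2\Gamma^2)^D$ relative to $P_0$. For large $c_2$, the bad set thus has probability at most $T^{-2}$ under all these states simultaneously. As $|\epsilon|\le2$, we obtain $\E\epsilon^2\le c(LV(\theta)/n+L^2/n^2)$. Substitute this in \eqref{eq:cs} and take $C_0$ large. \qed

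\subsection{Proof of Lemma~\ref{lem:move}}

In distribution, an inflation adds the independent vector $g\alpha Mu$ to the perturbation, where $g\sim N(0,1)$ and $\alpha=\sqrt{2r^2+r^4}\le2r$. It therefore increases $\Psi$ by $\frac12\E\,\delta F(g\alpha Mu)$. If $|g|\le\lambda/2$, then $\|g\alpha u\|\le1/\lambda$. In this case \eqref{eq:second}, \eqref{eq:inflate} and \eqref{eq:ineq} give
\[
\delta F(g\alpha Mu)\le12g^2\alpha^2W+2|g|\alpha D\lambda\rho/n+3\le c(1+g^2)r^2W .
\]
If $|g|>\lambda/2$, use $\delta F(g\alpha Mu)\le2|g|\Gamma$. This case contributes at most $1$ to the expectation. The first claim follows.

For the update, put $u=H^{-1}G/(1-\beta)$. Since $H\succeq WI_D$, Lemma~\ref{lem:basic} gives $\|u\|\le4r\le1/\lambda$ and $u^\top Hu\le16r^2W$. By \eqref{eq:H}, $u^\top\widehat Ju\le32r^2W$ and $\|Mu\|\le6r\rho$. Hence $\delta F(Mu)\le cr^2W$, by \eqref{eq:second} and \eqref{eq:ineq}. Convexity gives $\Psi(w+Mu,M)\ge\Psi+\la\nabla\Psi,Mu\ra$. With homogeneity, this yields
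\[
\Psi(w',M')=(1-\beta)\Psi(w-Mu,M)\le(1-\beta)\big(\Psi-\la\nabla\Psi,Mu\ra+\delta F(Mu)\big),
\]
which proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $B=\E_j|I_j|$ and $\bar\theta=B^{-1}\E_j\sum_{t\in I_j}\theta_t\in\Theta$. Although the block has a random length, $\bar\theta$ is fixed under $\E_j$. We may therefore use it in the maximum that defines $S$ and apply Lemma~\ref{lem:ghost}:
\begin{equation}\label{eq:SV}
\E_jS_j+1\ge\E_j\sum_{t\in I_j}\big(2\la\psi_t,\theta_t\ra\la\psi_t,\bar\theta\ra-\la\psi_t,\bar\theta\ra^2\big)\ge BV(\bar\theta)-6B/n .
\end{equation}

Next, apply Lemma~\ref{lem:sample} with $f(a)=\la\phi(x,a),\theta_t\ra$. The vector $\E[\xi f(\pi_{w+M\xi}(x))]$ has norm at most $1$, and its mean over $x\sim\cD$ is $JM^{-1}\theta_t$ by \eqref{eq:stein}. So Lemma~\ref{lem:ghost} gives $\E_jG_j=B(JM^{-1}\bar\theta+\epsilon)$ for a vector $\epsilon$ with $\|\epsilon\|\le3/n$. The bias of the update is therefore
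\[
y:=BM^{-1}\bar\theta-H^{-1}\E_jG_j
=BH^{-1}\Big[(\widetilde J-\widehat J)M^{-1}\bar\theta+\frac W{\rho^2}M^\top\bar\theta+(\widehat J-J)M^{-1}\bar\theta-\epsilon\Big].
\]

We have $H\succeq WI_D$ and $2H\succeq(W/\rho^2)M^\top M$. Hence $\|H^{-1}(W/\rho^2)M^\top\|\le\sqrt2/\rho$, and the first two terms contribute at most $3\sqrt DB/\rho=3\lambda^{-3}B/U$ to $\|y\|$. By \eqref{eq:poolB} and \eqref{eq:SV}, the last two contribute at most
\[
\frac BW\bigg(\sqrt{\frac{D\lambda V(\bar\theta)}n}+\frac{D\lambda+3}n\bigg)
\le\sqrt{\frac BU\cdot\frac{D\lambda\tau(\E_jS_j+1)}{W^2}}+\frac{cD\lambda\tau}W\cdot\frac BU .
\]
Using $\sqrt{ab}\le\lambda^{-3}a+\lambda^3b$ and the definition of $\beta$, we obtain $\|y\|\le c\lambda^{-2}\E_j\beta_j\le\lambda^{-1}\E_j\beta_j$. By Lemma~\ref{lem:smooth},
\[
\E_j\Big[\sum_{t\in I_j}\la\nabla\Psi,\theta_t\ra-\la\nabla\Psi,MH^{-1}G_j\ra\Big]=\la M^\top\nabla\Psi,y\ra\le(\lambda\Psi+1)\|y\|\le\Psi\,\E_j\beta_j+1 ,
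\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:bets}}

Let $G_{<t}$ be the value of $G$ before round $t$. Expanding the square gives $2\sum_t\la\zeta_tz_t,G_{<t}\ra=\|G_j\|^2-\sum_t\|\zeta_t\|^2z_t^2$. Also $2p_tz_t-z_t^2\ge-(z_t-p_t)^2=-e_t^2$. Thus
\[
2\sum_tz_t\la\zeta_t,G_{<t}+\zeta_tp_t\ra\ge\|G_j\|^2-4\nu\lambda\sum_te_t^2 .
\]
The minimum in Lemma~\ref{lem:vaw} equals $\sum_tz_t^2-S_j$. That lemma therefore gives
\[
2\sum_t\widehat z_tz_t\ge S_j-25D\ln(1+T)\ge S_j-D\lambda .
\]
Substitute both inequalities in \eqref{eq:bet}. \qed

\subsection{Monte Carlo error and running time}\label{app:mc}

By \eqref{eq:stein}, $\widehat J$ is the mean of $\xi\,\phi_{w+M\xi}(X)^\top M$, where $X$ is uniform on the pool. The expected squared Frobenius norm of this matrix is at most $D\Gamma^2$. Let $\widetilde J$ be a symmetrized average of independent copies.

Consider the ideal algorithm that replaces $\widetilde J$ by $\widehat J$ whenever \eqref{eq:H} fails. The analysis above applies to it, and it computes at most $T^c$ estimates by the proof of Lemma~\ref{lem:basic}. By Chebyshev's inequality, polynomially many copies per estimate ensure that no replacement occurs, with probability at least $1-1/T$. The real algorithm agrees with the ideal one on this event, so their values of $R_T$ and $Q$ differ by $\cO(1)$. If the real algorithm exceeds $T^c$ estimates, it stops updating and uses a fixed action for both candidates. All other steps are calls to \textsc{Sample} or linear algebra in dimension $D$. This proves the claims on running time in Theorem~\ref{thm:main}.

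\section{LOWER BOUND}\label{app:hard}

We prove Theorem~\ref{thm:hard}. Like the hardness result of \citet{kalai} for agnostic learning of halfspaces, the proof uses the correlation between majority and parity. Put $k=d-1$, $\alpha=1/(4dk)$ and $\varepsilon=1/(24d^3)$. Call $P\subseteq[k]$ \emph{admissible} if $m=|P|\equiv1\pmod4$. Write $\chi=\chi_P$ and $u(x)=\sum_{i\in P}x_i$. For admissible $P$ and uniform $x$, the top Fourier coefficient of majority \citep[Section~5.3]{odonnell} is
\[
c_P:=\E[\operatorname{sign}(u)\chi]=2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac1{\sqrt{2k}},\qquad\text{so}\quad\alpha c_P\ge4\varepsilon .
\]

\spara{The instances.}
An instance is indexed by an admissible $P$ and signs $\iota_1,\dots,\iota_\tau$. Name the actions $+1$ and $-1$. For $t\le\tau$, action $a$ has loss vector $-a\vartheta_t$, where $\vartheta_t=\frac12(\mathbf 1_P/(2k),\iota_t)$ has norm at most $1$.

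The context process first draws a hidden uniform sign $\omega$. Given $\omega$, the contexts $X_t=(x_t,x_t')/d$ for $t\le\tau$ are independent. Here $x_t$ is uniform on $\{\pm1\}^k$, and the sign $x_t'$ satisfies
\[
\E[x_t'\iota_t\mid x_t,\omega]=\omega\,\frac{\chi(x_t)-u(x_t)}{2k}\in[-1,1].
\]
The loss is $\ell_t(a)=-ay_t$, where $y_t$ is a sign drawn with fresh randomness and with mean $\la X_t,\vartheta_t\ra=\alpha(u(x_t)+2kx_t'\iota_t)$. After round $\tau$, the contexts are independent and uniform, and all losses are zero.

Averaging over $\omega$ shows that each $X_t$ is uniform on $\{\pm1/d\}^d$. So \eqref{eq:mix} holds at $t=\tau$, and it holds for $t>\tau$ by independence. Condition \eqref{eq:lin} holds by construction.

\spara{The learner's view.}
Choose the admissible set $P$ and the signs $\iota_t$ uniformly at random. Given $P$ and $\omega$, the triples $(x_t,x_t',y_t)$ for $t\le\tau$ are then i.i.d. The sign $x_t'$ is uniform and independent of $(x_t,y_t)$, and
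\[
\E[y_t\mid x_t,P,\omega]=\begin{cases}\alpha\chi(x_t)&\text{if }\omega=+1,\\ \alpha\big(2u(x_t)-\chi(x_t)\big)&\text{if }\omega=-1.\end{cases}
\]
Call $A_ty_t$ the reward. The policy $\operatorname{sign}(u)$ has expected reward $\alpha\E|u|$ per round. Since $|u|\ge1$, the learner's expected reward per round given $\omega=-1$ is at most
\[
\alpha\E|2u-\chi|=\alpha(2\E|u|-\E c_P).
\]
Let $g$ be its expected reward per round over the first $\tau$ rounds, given $\omega=+1$. The regret, averaged over the instances, is at least
\[
\frac\tau2(\alpha\E c_P-g)\ge\frac\tau2(4\varepsilon-g).
\]
It therefore suffices to show that $g\le2\varepsilon$ for all large $d$.

\spara{The distinguisher.}
Given $\tau$ examples, multiply each label by an independent sign with mean $2\alpha$, and append an independent uniform sign $x_t'$ to each input. Run the learner on the resulting contexts and losses. Accept if its total reward is at least $\varepsilon\tau$.

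With uniform labels, the rewards are martingale differences. The test then accepts with probability at most $\exp(-\varepsilon^2\tau/2)\le\exp(-d/1152)$. With LPN examples, $P$ is admissible with probability at least $1/5$ for large $d$, and in that case the learner's view is exactly its view given $\omega=+1$. If $g>2\varepsilon$, then, since the total reward is at most $\tau$, the test accepts with probability at least $\varepsilon/5$. If this happened for infinitely many $d$, it would contradict LPN. \qed

\end{document}
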